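\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Col}{Corollary}
\newtheorem{Dfn}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\diag}{{\rm diag}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\sat}{{\rm sat}}
\newcommand{\osc}{\mathop{\rm osc}}

\begin{document}

\begin{frontmatter}

\title{Finite-time consensus of second-order uncertain multiagent systems with velocity and input constraints: upper and lower bounds on the settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
consensus, finite-time control, minimum time, multiagent system, uncertain dynamics.
\end{keyword}

\begin{abstract}
This paper studies how fast uncertain second-order agents with velocity and input constraints can agree over a fixed directed graph with a spanning tree. A static relay law, fed by an agent's own velocity and one weighted sum of relative positions, is shown to reach exact consensus within an explicit finite time. The constraints may be asymmetric and agent-dependent, provided that the inputs can overcome the disturbances and the agents know one velocity interior to all their ranges. For identical velocity ranges and identical symmetric input ranges, the law is also nearly time-optimal. On every such graph and for every initial spread, its worst-case settling time from the mid-range velocity is within an absolute constant factor of that of any causal controller that senses only the neighbors' weighted average and never overshoots it. The factor is at most $4$ if the graph has a leader, and it tends to $1$ on each graph as the spread grows. On strongly connected graphs, the law exceeds the centralized minimum time by at most a constant independent of the initial state.
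\end{abstract}
\end{frontmatter}

\section{Introduction}
A team of vehicles that must meet or form up is limited in speed and in thrust, and the response of each vehicle is known only roughly. These limits make the time needed for agreement a basic measure of performance. Two questions arise: whether local feedback can complete the task in finite time, and how much slower it has to be than the best possible maneuver.

Consensus under simultaneous velocity and input constraints was obtained in discrete time in \cite{lin} and in continuous time in \cite{fu19}. The work closest to this paper is that of Wang, Zuo, and Wang \cite{source}, who allowed uncertain input gains and disturbances, used no neighboring velocities, and covered all directed graphs with a spanning tree. Agent-dependent asymmetric constraints and event-triggered communication were treated later in \cite{wz24}. The convergence in \cite{source,wz24} is asymptotic. Finite-time protocols are known for single integrators \cite{cortes,wx}, for double integrators with input saturation \cite{fu18}, and for followers that must not pass their leader \cite{li}. Minimum-time consensus of double integrators has been addressed by computing an optimal meeting point through an exchange of messages \cite{hu,rautela}, and by time-optimal pursuit along a spanning tree \cite{mulla}. We are not aware of a result that determines, even up to a constant factor, the attainable settling time for the model and the measurements of \cite{source}.

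This paper gives such a result. Let $\Delta$ be the initial spread, $V$ the half-width of the velocity range, and $\mu$ the acceleration that an agent can guarantee. Under the assumptions of \cite{source}, a static relay law is shown to achieve exact consensus in finite time. For agents that start at the mid-range velocity, its worst-case settling time has the order
\begin{equation}\label{order}
\Delta/V+\sqrt{K\Delta/\mu},
\end{equation}
where $K$ is a condition number of the normalized Laplacian. On no graph can this order be improved by a non-overshooting controller with the same information about its neighbors, even one that has memory and knows the graph (Theorems \ref{T3} and \ref{T4}). On strongly connected graphs, the loss against any centralized controller is bounded independently of the initial state (Theorem \ref{T2}). The finite-time result, though not the optimality, extends to agent-dependent constraints (Theorem \ref{T1}) and, with a scheduled gain, to unknown uncertainty bounds (Corollary \ref{C1}).

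Several ingredients are classical. The tracking of a saturated reference velocity follows \cite{source}. Square-root switching curves belong to second-order sliding mode control \cite{levant}; see \cite{irf} for single systems with constraints. Fractional powers of the local consensus error appear in \cite{wx}. The difficulty is that a square-root reference cannot always be tracked, so the network does not reduce to a first-order system. We show that it still obeys first-order inequalities when compared with motions of constant speed. We then adapt the scaling idea of B\'enilan and Crandall \cite{bc}, using the doubling of variables from the theory of viscosity solutions \cite{cel}. Lemma \ref{L1}(a) is related to the exit frequencies of stopping rules for Markov chains \cite{lw}.

\textit{Notation:} We write $\lfloor s\rceil^{\alpha}=\sgn(s)|s|^{\alpha}$ and $s^{\pm}=\max\{\pm s,0\}$. For $\xi\in R^n$, $\osc\xi=\max_i\xi_i-\min_i\xi_i$. Inequalities between vectors and the operations $(\cdot)^\pm$ act entrywise. The $i$th coordinate vector is $\iota_i$, and $1_n=\sum_i\iota_i$.

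\section{Problem formulation and preliminaries}
\subsection{Graph theory}
Let $\mathcal{G}$ be a fixed directed graph on the nodes $1,\dots,n$, where $n\geq2$. The weight $a_{ij}$ is positive if agent $i$ senses agent $j\neq i$, and is zero otherwise. Put $d_i=\sum_ja_{ij}$ and $\mathcal{L}=\diag\{d_i\}-[a_{ij}]$. A \emph{root} is a node whose information reaches every node along directed paths. The graph has a spanning tree if it has a root, and it is strongly connected if all nodes are roots. A root $j$ with $d_j=0$ is called a \emph{leader}; it is then the only root.

Suppose that $\mathcal{G}$ has a spanning tree, so that the kernel of $\mathcal{L}$ is spanned by $1_n$ \cite{renbook}. Let $Q=\diag\{\lambda_i\}\mathcal{L}$ with $\lambda_i>0$ and $\lambda_id_i\leq1$. Then $P=[p_{ij}]=I-Q$ is row stochastic. Define
\begin{equation}\label{K}
K=\max\{\osc\xi:\ \|Q\xi\|_\infty\leq1\},\qquad \kappa=K+1.
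\end{equation}
The maximum exists because the feasible set is compact modulo $1_n$. The choice $\xi=\iota_1$ gives $K\geq1$, so $2\leq\kappa\leq2K$.

For a root $j$, let $h^j_i$ be the mean number of steps that the Markov chain $P$ takes from $i$ to $j$. Then $h^j_j=0$, while $h^j_i\geq1$ and $(Qh^j)_i=1$ for $i\neq j$. Let $H$ be the largest $h_i^j$ over all nodes $i$ and all roots $j$.

\begin{Lem}\label{L1}
Let $\mathcal{G}$ have a spanning tree, and let $\beta>0$.

(a) If $QU\leq\beta1_n$, $QD\geq-\beta1_n$, and $U-D\leq\gamma1_n$, then $U_i-D_j\leq\gamma+K\beta$ for all $i,j$.

(b) Let $j$ be a root and $c\in R$. If every $i$ satisfies $(Q\xi)_i\leq\beta$ or $\xi_i\leq c$, then $\max_i\xi_i\leq\max\{c,\xi_j\}+H\beta$. In particular, $K\leq H$ if $\mathcal{G}$ is strongly connected.
\end{Lem}
\textit{Proof.} (a) The map $Q\xi\mapsto\xi_i-\xi_j$ is a linear functional of norm at most $K$ on the range of $Q$, equipped with $\|\cdot\|_\infty$. By the Hahn--Banach theorem, there is $\varphi\in R^n$ with $\|\varphi\|_1\leq K$ and $Q^T\varphi=\iota_i-\iota_j$. Set
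$$\pi=\iota_i-Q^T\varphi^+=\iota_j-Q^T\varphi^-.$$
For each $l$, at least one of $\varphi_l^+$ and $\varphi_l^-$ is zero. Since $Q$ has nonpositive off-diagonal entries, the corresponding expression shows that $\pi_l\geq0$. Also $\pi^T1_n=1$, because $Q1_n=0$. Hence
\begin{align*}
U_i-D_j&=\pi^T(U-D)+(\varphi^+)^TQU-(\varphi^-)^TQD\\
&\leq\gamma+K\beta.
\end{align*}

(b) Take $\beta'>\beta$ and let $i$ maximize $\xi_i-\beta'h^j_i$. If $i\neq j$, then $(Q\xi)_i\geq\beta'(Qh^j)_i>\beta$, so $\xi_i\leq c$. In either case the maximum is at most $\max\{c,\xi_j\}$. Now let $\beta'\downarrow\beta$. For the last claim, take $\beta=1$ and $c=\xi_j=\min_i\xi_i$. \hfill$\square$

\subsection{Problem formulation}
The agents have the scalar dynamics
\begin{equation}\label{agent}
\dot x_i=v_i,\qquad \dot v_i=b_i(t)u_i+\tau_i(t),
\end{equation}
where $b_i$ and $\tau_i$ are unknown, measurable, and locally bounded. They must satisfy
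\begin{equation}\label{con}
\underline v_i\leq v_i(t)\leq\bar v_i,\qquad \underline u_i\leq u_i(t)\leq\bar u_i,\qquad t\geq0,
\end{equation}
and we assume that $v_i(0)\in[\underline v_i,\bar v_i]$. Agent $i$ measures $v_i$ and $\eta_i=\sum_ja_{ij}(x_i-x_j)$.

\begin{Asu}\label{A1}
For known constants $b_{\min}$ and $\tau_{\max}$, one has $b_i(t)\geq b_{\min}>0$, $|\tau_i(t)|\leq\tau_{\max}$, and
$$\mu_i=b_{\min}\min\{\bar u_i,-\underline u_i\}-\tau_{\max}>0.$$
The agents share a velocity $v_r$ such that
$$V=\min_i\min\{\bar v_i-v_r,\ v_r-\underline v_i\}>0.$$
\end{Asu}
\begin{Asu}\label{A2}
The graph $\mathcal{G}$ has a spanning tree.
\end{Asu}

Put $\mu=\min_i\mu_i$. The constraints are called \emph{uniform} if $[\underline v_i,\bar v_i]=[v_r-V,v_r+V]$ and $\bar u_i=-\underline u_i=u_{\max}$ for all $i$. This is the setting of \cite{source}, including its asymmetric case $v_r\neq0$.

The \emph{settling time} $T_s$ is the least time from which on all positions coincide and all velocities equal $v_r$. It is infinite if there is no such time. The goal is to make $T_s$ small while respecting (\ref{con}).

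\section{Controller design and main results}
\subsection{Agent-dependent constraints}
Let $\sat_i$ be the projection onto $[\underline v_i,\bar v_i]$. With $e_i=v_i-r_i$, the control law is
\begin{equation}\label{law}
\begin{aligned}
r_i&=\sat_i\big(v_r-\lfloor k_i\eta_i\rceil^{1/2}\big),\\
u_i&=\begin{cases}\underline u_i,&e_i>0,\\ \bar u_i,&e_i<0,\end{cases}
\end{aligned}
\end{equation}
where
\begin{equation}\label{gain}
k_i>0,\qquad k_id_i\leq\mu_i.
\end{equation}
At $e_i=0$ we allow any $u_i\in[\underline u_i,\bar u_i]$. The resulting differential inclusion has local absolutely continuous solutions, which include all Filippov solutions \cite{fil}. Every statement below holds for every solution.

Replacing $(x_i,v_i)$ by $(x_i-v_rt,v_i-v_r)$ changes neither (\ref{agent}) nor $\eta_i$. \emph{In the rest of this section we work in this moving frame, so that $v_r=0$.} Let $Q=\diag\{k_i/\mu_i\}\mathcal{L}$, let $P$, $K$, $\kappa$, and $H$ be associated with this $Q$, and put $z=Px$. Then $k_i\eta_i=\mu_i(x_i-z_i)$.

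The analysis uses two properties of the closed loop:
\begin{align}
e_i>0\ &\Rightarrow\ \dot v_i\leq-\mu_i\quad\text{a.e.},\label{P1}\\
e_i\leq0,\ v_i>-V\ &\Rightarrow\ x_i+\lfloor v_i\rceil^2/\mu_i\leq z_i.\label{P2}
\end{align}
The first follows from Assumption \ref{A1}. For the second, note that $\underline v_i<v_i\leq r_i\leq\max\{\underline v_i,-\lfloor k_i\eta_i\rceil^{1/2}\}$, which forces $\lfloor v_i\rceil^2\leq-k_i\eta_i$.

The pair $(-x,-v)$ solves a closed loop of the same form, with the same $\mu_i$, $V$, and $Q$. We call this symmetry \emph{reflection}.

Disagreement is measured with braking distances included:
\begin{align*}
M(t)&=\max_i\big\{x_i+(v_i^+)^2/(2\mu_i)\big\},\\
m(t)&=\min_i\big\{x_i-(v_i^-)^2/(2\mu_i)\big\}.
\end{align*}
Put $\Delta(t)=M(t)-m(t)$ and $\Delta_0=\Delta(0)$. Then
\begin{equation}\label{Delta}
\begin{gathered}
\osc x\leq\Delta(t)\leq\osc x+\max_iv_i^2/\mu_i,\\
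v_i^2\leq2\mu_i\Delta(t).
\end{gathered}
\end{equation}

\begin{Pro}\label{Pr1}
Under Assumption \ref{A1}, the solutions of (\ref{agent}) with (\ref{law}) and (\ref{gain}) exist for all $t\geq0$ and satisfy (\ref{con}). Moreover, $M$ is nonincreasing and $m$ is nondecreasing.
\end{Pro}
\textit{Proof.} The input constraint holds by construction. If $v_i>\bar v_i$, then $e_i>0$ and $\dot v_i<0$. Hence $v_i$ cannot cross $\bar v_i$, and by reflection it cannot cross $\underline v_i$. Bounded velocities give global existence.

At almost every time, $\dot M=v_i+v_i^+\dot v_i/\mu_i$ for any $i$ that attains $M$. This is nonpositive if $v_i\leq0$. If $v_i>0$, then $e_i>0$, since otherwise (\ref{P2}) would give $z_i>M$, whereas $z_i$ is an average of positions. So $\dot M\leq0$ by (\ref{P1}). The claim for $m$ follows by reflection. \hfill$\square$

In particular, $T_s$ is the first zero of $\Delta(t)$. The first main result is as follows.

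\begin{Thm}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, the law (\ref{law}) with (\ref{gain}) respects (\ref{con}) and brings the agents (\ref{agent}) to consensus in finite time, with
\begin{equation}\label{B1}
T_s\leq4\Delta_0/V+29\sqrt{\kappa\Delta_0/\mu}.
\end{equation}
If $\Delta_0\leq9\kappa V^2/\mu$, the term $4\Delta_0/V$ can be omitted.
\end{Thm}

The proof needs three lemmas. The first accounts for the periods in which an agent fails to track its reference. For $w\in R$, set
$$\sigma(w)=\max_i\,(|v_i(0)|+|w|)/\mu_i.$$

\begin{Lem}\label{L2}
Let $w>-V$ and $v_i(t)\geq w$. There is $t'\in[0,t]$ such that
\begin{equation}\label{LB1}
v_i(s)\geq w+\mu_i(t-s),\qquad s\in[t',t].
\end{equation}
One has $t'>0$ if $t>\sigma(w)$. Whenever $t'>0$, one has, with $v'=v_i(t')$,
\begin{align}
&x_i(t)+\frac{(v_i(t)-w)^2}{2\mu_i}-w(t-t')\nonumber\\
&\qquad\leq z_i(t')+\frac{(v'-w)^2}{2\mu_i}-\frac{\lfloor v'\rceil^2}{\mu_i}\label{LB2}\\
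&\qquad\leq z_i(t')-\frac{\lfloor w\rceil^2}{\mu_i}.\label{LB3}
\end{align}
\end{Lem}
\textit{Proof.} Let $t'$ be the last time in $[0,t]$ at which $e_i\leq0$, and let $t'=0$ if there is none. On $(t',t]$ we have $e_i>0$, so (\ref{P1}) gives (\ref{LB1}). If $t'=0$, then (\ref{LB1}) at $s=0$ gives $t\leq\sigma(w)$.

On $[t',t]$, the function $x_i(s)-ws+(v_i(s)-w)^2/(2\mu_i)$ has derivative $(v_i-w)(1+\dot v_i/\mu_i)\leq0$. If $t'>0$, then (\ref{P2}) applies at $t'$, and (\ref{LB2}) follows. Finally, (\ref{LB3}) follows from
\begin{equation}\label{key}
\lfloor p\rceil^2-\lfloor q\rceil^2\geq\tfrac12(p-q)^2,\qquad p\geq q.
\end{equation}
Indeed, the left side of (\ref{key}) is $(p-q)(|p|+|q|)$ if $pq\geq0$, and it is $p^2+q^2$ otherwise. \hfill$\square$

We refer to $w$ in Lemma \ref{L2} as the \emph{slope}. For the next two lemmas, fix $0<w<V$, write $\sigma=\sigma(w)$, take $T\geq\sigma$, and define the envelopes
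\begin{align*}
U_i&=\max_{0\leq s\leq T}\{x_i(s)-w(T-s)\},\\
D_i&=\min_{0\leq s\leq T}\{x_i(s)+w(T-s)\}.
\end{align*}
Note that $D\leq x(T)\leq U$.

\begin{Lem}\label{L3}
For every $i$,
\begin{align*}
(QU)_i\leq w^2/\mu\quad&\text{or}\quad U_i\leq M(0)-w(T-\sigma),\\
(QD)_i\geq-w^2/\mu\quad&\text{or}\quad D_i\geq m(0)+w(T-\sigma).
\end{align*}
Moreover,
\begin{equation}\label{env}
\Delta(T)\leq\max_iU_i-\min_iD_i+w^2/\mu.
\end{equation}
\end{Lem}
\textit{Proof.} Let $s$ attain $U_i$. If $s\leq\sigma$, then $U_i\leq M(0)-w(T-\sigma)$ by Proposition \ref{Pr1}. If $s>\sigma$, maximality gives $v_i(s)\geq-w$. Lemma \ref{L2} with slope $-w$ then provides $s'\in(0,s]$ with
$$U_i\leq z_i(s')-w(T-s')+w^2/\mu_i\leq(PU)_i+w^2/\mu.$$
This proves the first alternative, and reflection gives the second.

For (\ref{env}) it suffices, by reflection, to show that $M(T)\leq\max_jU_j+w^2/(2\mu)$. An agent with $v_i(T)\leq0$ contributes $x_i(T)\leq U_i$ to $M(T)$. If $v_i(T)>0$, apply Lemma \ref{L2} at $T>\sigma(0)$ with slope $0$. By (\ref{LB1}), $T-t'\leq v'/\mu_i$. Since $z_i(t')\leq\max_jU_j+w(T-t')$, (\ref{LB2}) gives
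\begin{align*}
x_i(T)+\frac{v_i(T)^2}{2\mu_i}&\leq\max_jU_j+\frac{wv'}{\mu_i}-\frac{v'^2}{2\mu_i}\\
&\leq\max_jU_j+\frac{w^2}{2\mu},
\end{align*}
as required. \hfill$\square$

Lemma \ref{L3} alone does not exclude a large, fast wave that travels around a directed cycle, for which $U$ and $D$ would stay far apart. The next lemma excludes it by comparing the solution with a rescaled copy of itself.

\begin{Lem}\label{L4}
Let $R\geq\Delta_0$ be positive and let $T=\sigma+4R/(3w)$. Then $U-D\leq\frac59R\,1_n$.
\end{Lem}
\textit{Proof.} By Proposition \ref{Pr1}, we may translate the positions so that $0\leq x_i(t)\leq R$ for all $i$ and $t$. Take $\hat w>3w/2$. For $0\leq s\leq t\leq T$, define
$$F_i(s,t)=\tfrac49\big(x_i(t)-\hat wt\big)-\big(x_i(s)-ws\big).$$
Let $F^*$ be the maximum over $i$, $s$, and $t$, attained at $(i,s,t)$. We claim that $F^*\leq wT/3$. Note that $w-\frac49\hat w<w/3$. There are three cases.
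\begin{enumerate}
\item If $s=t$, then $F^*=-\frac59x_i(t)+(w-\frac49\hat w)t\leq wT/3$.
\item If $s\leq\sigma$, then $t\geq s$ gives
$$F^*\leq\tfrac49R+(w-\tfrac49\hat w)s\leq\tfrac49R+\tfrac13w\sigma=\tfrac13wT.$$
\item Suppose that $\sigma<s<t$. Maximality gives $v_i(s)=w$ and $v_i(t)\geq\hat w$. Apply Lemma \ref{L2} at $t$ with slope $\hat w$. Since $v_i\geq\hat w>w$ on $[t',t]$, we have $t'>s>0$. Therefore
$$x_i(t)-\hat wt\leq z_i(t')-\hat wt'-\hat w^2/\mu_i.$$
Next apply Lemma \ref{L2} to the reflected solution at $s$, with slope $-w$. As $s>\sigma$, this gives $s'\in(0,s]$ with
$$x_i(s)-ws\geq z_i(s')-ws'-w^2/\mu_i.$$
Since $s'<t'$, the pair $(s',t')$ lies in the domain of the $F_j$. Hence
$$F^*\leq\sum_jp_{ij}F_j(s',t')-\frac{\frac49\hat w^2-w^2}{\mu_i}<F^*,$$
so this case cannot occur.
\end{enumerate}
The claim is proved. Letting $\hat w\downarrow3w/2$ in $F_i(s,T)\leq wT/3$ yields $x_i(s)+w(T-s)\geq\frac49x_i(T)$ for all $i$ and $s$. Thus $D_i\geq\frac49x_i(T)$. The same argument for $R1_n-x$ gives $R-U_i\geq\frac49(R-x_i(T))$. Adding the two inequalities completes the proof. \hfill$\square$

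\textit{Proof of Theorem \ref{T1}.} Assume $\Delta_0>0$, and take $R$ and $T$ as in Lemma \ref{L4}. Then $w(T-\sigma)>\Delta_0$. Since $U_i\geq m(0)$ and $D_i\leq M(0)$, Lemma \ref{L3} gives $(QU)_i\leq w^2/\mu$ and $(QD)_i\geq-w^2/\mu$ for all $i$. Combining Lemma \ref{L1}(a), Lemma \ref{L4}, and (\ref{env}), we obtain
\begin{equation}\label{stage}
\Delta\Big(\sigma(w)+\frac{4R}{3w}\Big)\leq\frac59R+\frac{\kappa w^2}{\mu}.
\end{equation}
By continuity, (\ref{stage}) also holds for $w=V$.

Choose $w=\min\{V,\frac13\sqrt{\mu R/\kappa}\}$. The right side of (\ref{stage}) is then at most $2R/3$. By (\ref{Delta}) and $\kappa\geq2$,
$$\sigma(w)\leq\sqrt{2R/\mu}+w/\mu\leq\tfrac76\sqrt{\kappa R/\mu}.$$
The time origin is arbitrary. Hence a bound $\Delta(t)\leq R$ improves to $\Delta(t)\leq2R/3$ within the time
$$\tfrac76\sqrt{\kappa R/\mu}+\max\big\{4R/(3V),\ 4\sqrt{\kappa R/\mu}\big\}.$$
Sum these times over $R=(2/3)^l\Delta_0$, $l\geq0$. The sum is at most the right side of (\ref{B1}), because $\frac{31}{6}(1-\sqrt{2/3})^{-1}<29$. If $\Delta_0\leq9\kappa V^2/\mu$, the maximum always equals its second entry, which gives the last claim. \hfill$\square$

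The constants $b_{\min}$, $\tau_{\max}$, and $d_i$ enter the law only through (\ref{gain}). A decreasing gain removes the need to know them.

\begin{Col}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold, with $b_{\min}$ and $\tau_{\max}$ unknown. Divide $[0,\infty)$ into consecutive intervals of lengths $1,2,3,\dots$, and let all agents use (\ref{law}) with $k_i=1/N$ on the $N$th interval. Then (\ref{con}) holds and $T_s<\infty$.
\end{Col}
\textit{Proof.} The proof of (\ref{con}) did not use (\ref{gain}). Condition (\ref{gain}) holds on all intervals with $N\geq\max_id_i/\mu_i$. The definition of $\Delta(t)$ does not involve the gains, so $\Delta(t)$ is nonincreasing from the first such interval on. On the $N$th interval, $Q$ is proportional to $1/N$, so $K$ is proportional to $N$. The bound (\ref{B1}), applied at the start of that interval, is therefore $O(\sqrt N)$. For large $N$ it is less than the length of the interval. \hfill$\square$

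\subsection{Uniform constraints}
For uniform constraints, the coefficient of $\Delta_0/V$ can be reduced to its best possible value.

\begin{Thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold with uniform constraints. Under (\ref{law}) with (\ref{gain}),
\begin{equation}\label{B2}
T_s\leq\frac{\Delta_0}{V}+30\min\Big\{\sqrt{\frac{\kappa\Delta_0}{\mu}},\ \frac{\kappa V}{\mu}\Big\}.
\end{equation}
If $\mathcal{G}$ is strongly connected, then also
\begin{equation}\label{B3}
T_s\leq\frac{\osc x(0)}{2V}+\frac{33(H+1)V}{\mu},
\end{equation}
whereas any inputs respecting (\ref{con}), centralized or not, give $T_s\geq\osc x(0)/(2V)$.
\end{Thm}
\textit{Proof.} The last assertion follows from $|v_i-v_j|\leq2V$.

Let $S\geq0$, $T=S+2V/\mu$, and $\beta=V^2/\mu$. Since $|v_i|\leq V$, for $0<w<V$ we have $\sigma(w)\leq2V/\mu$ and $0\leq U_i-x_i(T)\leq(V-w)T$, and likewise for $D$. Letting $w\uparrow V$ in Lemma \ref{L3} shows that $\xi=x(T)$ satisfies, for every $i$,
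\begin{equation}\label{cruise}
\begin{aligned}
(Q\xi)_i\leq\beta\quad&\text{or}\quad\xi_i\leq M(0)-VS,\\
(Q\xi)_i\geq-\beta\quad&\text{or}\quad\xi_i\geq m(0)+VS.
\end{aligned}
\end{equation}

First take $S=\Delta_0/V$. If $\xi_i\leq m(0)$, then $\xi_i$ is a smallest entry of $\xi$, so $(Q\xi)_i\leq0$. Similarly, $\xi_i\geq M(0)$ implies $(Q\xi)_i\geq0$. Thus $\|Q\xi\|_\infty\leq\beta$, and (\ref{K}) and (\ref{Delta}) give $\Delta(T)\leq\kappa\beta$. By the last claim of Theorem \ref{T1},
$$T_s\leq T+29\kappa V/\mu\leq\Delta_0/V+30\kappa V/\mu.$$
This is (\ref{B2}) when $\Delta_0\geq\kappa\beta$. When $\Delta_0<\kappa\beta$, (\ref{B2}) follows directly from the last claim of Theorem \ref{T1}.

Now let $\mathcal{G}$ be strongly connected and take $S=\Delta_0/(2V)$. Both thresholds in (\ref{cruise}) equal $c=(M(0)+m(0))/2$. Lemma \ref{L1}(b), applied to $\xi$ and to $-\xi$, gives
\begin{align*}
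\max_i\xi_i&\leq\max\{c,\min_i\xi_i\}+H\beta,\\
\min_i\xi_i&\geq\min\{c,\max_i\xi_i\}-H\beta.
\end{align*}
Wherever $c$ lies, these imply $\osc\xi\leq2H\beta$. Hence $\Delta(T)\leq(2H+1)\beta$. Applying (\ref{B2}) from time $T$ and using $K\leq H$, we get
$$T_s\leq\Delta_0/(2V)+(32H+33)V/\mu.$$
Since $\Delta_0\leq\osc x(0)+\beta$ and $H\geq1$, (\ref{B3}) follows. \hfill$\square$

When there is a leader, a direct comparison gives much smaller constants.

\begin{Pro}\label{Pr2}
In the setting of Theorem \ref{T2}, suppose that $\mathcal{G}$ has a leader and that $v(0)=0$. Then, for every $w_0\in(0,V]$,
$$T_s\leq\Delta_0/w_0+2Hw_0/\mu.$$
\end{Pro}
\textit{Proof.} The leader $j$ has $r_j=0$ and stays at rest, say at $x_j=0$. Take $\theta>1$, and put $T_0=\Delta_0/w_0$ and $T=T_0+2\theta Hw_0/\mu$. On $[0,T]$ define
\begin{align*}
w(t)&=w_0-\mu(t-T_0)^+/(2\theta H),\\
B_i(t)&=(\Delta_0-w_0t)^++\theta h_i^jw(t)^2/\mu,\\
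f_i(t)&=x_i+((v_i+w)^+)^2/(2\mu)-B_i.
\end{align*}
Then $\dot w\leq0$ and $\dot B_i\geq-w$. Let $f=\max_{i\neq j}f_i$. Since $h_i^j\geq1$ for $i\neq j$, we have $f(0)\leq0$.

Consider a time $t<T$ with $f(t)>0$, and let $i$ attain $f$. All agents, including the leader, satisfy $x_l\leq f+B_l$. Since $(Qh^j)_i=1$, it follows that $z_i\leq f+B_i-\theta w^2/\mu$. If $v_i>-w$ and $e_i\leq0$, then (\ref{P2}) and (\ref{key}) give $f+B_i\leq z_i+w^2/\mu$, a contradiction. So either $v_i\leq-w$ or (\ref{P1}) applies. In both cases $\dot f_i\leq-w-\dot B_i\leq0$ at almost every such time.

Therefore $f(T)\leq0$, which means $M(T)\leq0$. By reflection, $m(T)\geq0$. Thus $T_s\leq T$, and we let $\theta\downarrow1$. \hfill$\square$

\subsection{Lower bounds and optimality}
In this subsection the constraints are uniform, and we use the largest gains, $k_i=\mu/d_i$ for $d_i>0$. Then $K$ and $H$ depend only on the weighted graph, and $z_i=\sum_ja_{ij}x_j/d_i$ is the weighted average of the neighbors of $i$. If $d_i=0$, then $z_i=x_i$.

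A \emph{local controller} is a causal rule that produces $u_i(t)$ from the history of $(x_i,v_i,z_i)$ on $[0,t]$. It may have memory, depend on time, differ between agents, and be designed for a given graph. We require it to be well posed: any motion on $[0,t]$ can be continued indefinitely, for any continuous continuation of $z_i$ and any continuation of $(b_i,\tau_i)$ allowed by Assumption \ref{A1}.

\begin{Dfn}\label{D1}
A local controller is \emph{non-overshooting} if the following holds for $v_i(0)=0$, every continuous signal $z_i$, and every $(b_i,\tau_i)$ allowed by Assumption \ref{A1}: the constraints (\ref{con}) are respected, and $x_i$ stays in every closed interval that contains $x_i(0)$ and all values of $z_i$.
\end{Dfn}

This is the agent-level form of the usual requirement that a group starting at rest never leave its initial convex hull.

\begin{Rem}\label{R1}
The law (\ref{law}) is non-overshooting. Indeed, by the argument of Proposition \ref{Pr1}, $x_i+(v_i^+)^2/(2\mu)$ cannot increase while it exceeds $z_i$. The static laws of \cite{source} are non-overshooting as well. They respect (\ref{con}) for every $z_i$, and they satisfy (\ref{P1}) with a margin $\mu'>0$ for which $k_id_i<\mu'/(2V)$. Their reference has the sign of $z_i-x_i$ and obeys $|r_i|\leq\min\{V,k_id_i|z_i-x_i|\}$. Hence $0<v_i\leq r_i$ implies $x_i+v_i^2/\mu'\leq z_i$, and the same argument applies with $\mu'$.
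\end{Rem}

Fix a number $\Delta>0$. The \emph{worst-case settling time} of a family of local controllers is the supremum of $T_s$ over all initial states with $\osc x(0)=\Delta$ and $v(0)=0$, all allowed uncertainties, and all solutions. Denote it by $T_{\rm law}(\Delta)$ for (\ref{law}). Let $T_{\rm opt}(\Delta)$ be its infimum over all non-overshooting families. The infimum is taken separately for each graph and each $\Delta$.

\begin{Thm}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold with uniform constraints. Then
$$T_{\rm opt}(\Delta)\geq\max\Big\{\frac{\Delta}{2V},\ \sqrt{\frac{K\Delta}{8\mu}}\Big\}.$$
If $\mathcal{G}$ is not strongly connected, then $T_{\rm opt}(\Delta)\geq\Delta/V$. If $\mathcal{G}$ has a leader, then also $T_{\rm opt}(\Delta)\geq\sqrt{H\Delta/(2\mu)}$.
\end{Thm}
\textit{Proof.} Consider any motion from rest under non-overshooting controllers. We first show that $v_i(t)<0$ implies
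\begin{equation}\label{safe}
x_i(t)-\frac{v_i(t)^2}{2\mu}\geq\min\Big\{x_i(0),\min_{0\leq s\leq t}z_i(s)\Big\}.
\end{equation}
Drive agent $i$ alone with the same signals up to time $t$. After $t$, freeze $z_i$ and set $b_i=b_{\min}$ and $\tau_i=-\tau_{\max}$. Then $\dot v_i\leq\mu$ for every allowed input. At time $t+|v_i(t)|/\mu$, the position is therefore at most the left side of (\ref{safe}). Definition \ref{D1} now gives (\ref{safe}).

Next, let $x(0)=\xi$ with $\|Q\xi\|_\infty\leq\delta$. We claim that
\begin{equation}\label{slow}
|x_i(t)-\xi_i|\leq t\sqrt{2\mu\delta}\quad\text{for all $i$ and $t$.}
\end{equation}
Take $w>\sqrt{2\mu\delta}$ and $\varepsilon>0$. Suppose that $t$ is the first time at which some agent $i$ satisfies $x_i(t)=\xi_i-wt-\varepsilon$. Then $v_i(t)\leq-w$ and $x_i(0)>x_i(t)$. Moreover, for $s\leq t$,
$$z_i(s)\geq(P\xi)_i-wt-\varepsilon\geq x_i(t)-\delta.$$
By (\ref{safe}), $w^2\leq2\mu\delta$, a contradiction. Letting $\varepsilon\downarrow0$ and $w\downarrow\sqrt{2\mu\delta}$ proves one side of (\ref{slow}). The other side is symmetric.

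By (\ref{K}), there is $\xi$ with $\osc\xi=\Delta$ and $\|Q\xi\|_\infty\leq\Delta/K$. For this initial position, (\ref{slow}) and $|v_i|\leq V$ give
$$\osc x(t)\geq\Delta-2t\min\big\{V,\sqrt{2\mu\Delta/K}\big\}.$$
This proves the first bound.

If $\mathcal{G}$ is not strongly connected, the roots form a proper subset of the nodes, and they sense only one another. When they all start at $0$, (\ref{slow}) for this subnetwork with $\delta=0$ shows that they stay there. Starting the other agents at $\Delta$ gives $T_s\geq\Delta/V$.

Finally, if $j$ is a leader, take $\xi=\Delta h^j/H$, so that $\delta=\Delta/H$. The leader stays at $0$. By (\ref{slow}), an agent that starts at $\Delta$ needs at least the time $\sqrt{H\Delta/(2\mu)}$ to reach it. \hfill$\square$

\begin{Thm}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold with uniform constraints, and let $k_i=\mu/d_i$ whenever $d_i>0$. Then, for every $\Delta>0$,
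$$T_{\rm opt}(\Delta)\leq T_{\rm law}(\Delta)\leq122\,T_{\rm opt}(\Delta),$$
and both times agree with (\ref{order}) up to absolute constant factors. If $\mathcal{G}$ has a leader, $122$ can be replaced by $4$. On each fixed graph, $T_{\rm law}(\Delta)/T_{\rm opt}(\Delta)\to1$ as $\Delta\to\infty$.
\end{Thm}
\textit{Proof.} The left inequality follows from Remark \ref{R1}. Since $v(0)=0$, we have $\Delta_0=\Delta$. By (\ref{B2}) and $\kappa\leq2K$,
$$T_{\rm law}(\Delta)\leq2\cdot\frac{\Delta}{2V}+120\sqrt{\frac{K\Delta}{8\mu}}.$$
Together with Theorem \ref{T3}, this gives the factor $122$ and the order (\ref{order}).

If there is a leader, apply Proposition \ref{Pr2} with $w_0=\min\{V,\sqrt{\mu\Delta/(2H)}\}$. This gives
$$T_{\rm law}(\Delta)\leq\frac{2\Delta}{w_0}=\max\Big\{\frac{2\Delta}{V},\ 4\sqrt{\frac{H\Delta}{2\mu}}\Big\},$$
which is at most $4T_{\rm opt}(\Delta)$ by Theorem \ref{T3}.

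By Theorems \ref{T2} and \ref{T3}, both times equal $\Delta/(2V)+O(1)$ if $\mathcal{G}$ is strongly connected, and $\Delta/V+O(1)$ otherwise. This proves the limit. \hfill$\square$

\begin{Rem}
In \cite{source}, the velocity errors vanish in fixed time, and the positions then follow a Lipschitz differential equation. In the moving frame, the consensus states are equilibria of that equation, so it cannot reach them in finite time from any other state. Theorem \ref{T2} obtains finite-time consensus from the same assumptions and measurements.
\end{Rem}

\begin{Rem}
The square-root lower bounds concern Definition \ref{D1}. They are not claimed for controllers that may overshoot, sense neighbors individually, or exchange messages. The comparison in (\ref{B3}) has no such restriction. The numerical constants have not been optimized. As in \cite{source}, exact convergence refers to ideal switching and exact measurements.
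\end{Rem}

\section{Application to robotic manipulators}
The single-link manipulators considered in \cite{source} have the form
$$\dot x_i=v_i,\qquad\dot v_i=b_iu_i-\phi_iv_i-c_i\sin x_i,$$
with unknown positive constants $b_i$, $\phi_i$, and $c_i$. Suppose that $b_i\geq b_{\min}$, that
$$\phi_i\max\{|\underline v_i|,|\bar v_i|\}+c_i\leq\tau_{\max},$$
and that the constants $\mu_i$ and $V$ of Assumption \ref{A1} are positive.

Since $\mu_i>0$, the law (\ref{law}) gives $\dot v_i<0$ slightly above $\bar v_i$ and $\dot v_i>0$ slightly below $\underline v_i$. Hence (\ref{con}) holds. Along each solution, the signal $\tau_i(t)=-\phi_iv_i(t)-c_i\sin x_i(t)$ then satisfies Assumption \ref{A1}. Under Assumption \ref{A2} and (\ref{gain}), the joints therefore synchronize exactly within the time (\ref{B1}), and Theorem \ref{T2} applies if the constraints are uniform. Theorem \ref{T3} uses the whole uncertainty class and is not asserted for this smaller one.

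\section{Examples}
The following examples use unit weights, uniform constraints, and the largest gains.

\textit{Complete graph.} Here $(Q\xi)_i-(Q\xi)_j=\frac{n}{n-1}(\xi_i-\xi_j)$, so $K<2$. The bound (\ref{B2}) is thus uniform in the number of agents.

\textit{Platoon.} Agent $1$ is the leader, and each agent $i>1$ senses agent $i-1$. Then $H=n-1$. For $\Delta\leq2(n-1)V^2/\mu$, Theorem \ref{T3} and Proposition \ref{Pr2} place both $T_{\rm opt}(\Delta)$ and $T_{\rm law}(\Delta)$ between $\sqrt{(n-1)\Delta/(2\mu)}$ and four times this value.

\textit{Directed cycle.} Here $(Q\xi)_i=\xi_i-\xi_{i-1}$ with indices modulo $n$, so $K=\lfloor n/2\rfloor$ and $H=n-1$. By (\ref{B3}), consensus is exact by the time $\osc x(0)/(2V)+33nV/\mu$. For comparison, take the static law of \cite{source} with a common gain $k$, which must be below $\mu/(2V)$. Its position dynamics linearize to $\dot x=-k\mathcal{L}x$. The slowest disagreement mode decays at the rate $k(1-\cos(2\pi/n))$, so its time constant exceeds $n^2V/(\pi^2\mu)$.

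\section{Conclusion}
A static relay law with a saturated square-root reference achieves finite-time consensus of constrained, uncertain second-order agents on every fixed directed graph with a spanning tree, without neighboring velocities. For uniform constraints and a start at the mid-range velocity, its worst-case settling time has the order $\Delta/V+\sqrt{K\Delta/\mu}$, and no non-overshooting local controller attains a smaller order on any such graph. The best constants, the optimal order under agent-dependent constraints, and the corresponding bounds for switching graphs are not settled here.

\end{document}
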